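\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Bi-Fuzzy Discrete Event Systems and the State Cost of Replacing Them by Type-1 Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bi-fuzzy discrete event systems (BFDESs) replace the numerical degrees of fuzzy discrete event systems (FDESs) by normal convex fuzzy sets, so that defuzzification can be postponed. We measure what this postponement is worth by the number of states that an FDES needs, in the worst case, to match a BFDES with $n$ states and two events within a fixed tolerance $\eps$. For every $L^1$-continuous defuzzifier and all but countably many $\eps$, reproducing the defuzzified language costs either $\Theta(n^k)$ or $2^{\Theta(n)}$ states, and making a ranking supervisor's decisions with regret $\eps$ costs $\Theta(n^k)$ states. In both cases the integer $k$ is characterized in terms of the defuzzifier. For Yager's index, the exponent for languages is $k$ when $U(k-1)<1/(2\eps)<U(k)$, where $U$ is the renewal function of the uniform distribution. For the centroid, which is not continuous, $n$ states suffice for error $1/4$, but every smaller error costs $2^{2^{\Theta(n^2)}}$ states. This last lower bound uses degrees with exponentially many steps. For these two defuzzifiers we also determine the order of the cost when an arbitrary decoder may read the state of the FDES.
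\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{uzzy} discrete event systems (FDESs) describe event-driven processes whose states and transitions hold to a degree in $[0,1]$. They are due to Lin and Ying \cite{LY}, and their supervisory control was developed by Qiu \cite{Qiu} and by Cao and Ying \cite{CY}. The degrees usually come from experts or sensors and are themselves uncertain. For this reason Du, Ying and Lin \cite{Du} allowed fuzzy numbers as degrees. Deng and Qiu \cite{DQ} then introduced bi-fuzzy discrete event systems (BFDESs), whose degrees are normal convex fuzzy sets, and proved controllability theorems for them.

The case for BFDESs in \cite{DQ} rests on one thesis: fuzzy data should not be defuzzified too early. It is supported by a medical example and by a traffic simulation, in which a supervisor chooses between two actions by ranking two fuzzy degrees. Each example compares a BFDES with one FDES, obtained by defuzzifying the data. This leaves open whether a better designed FDES, perhaps with a few more states, would do equally well. So the basic question about the model remains: how large must a type-1 system be to do the work of a bi-fuzzy one?

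Comparisons between type-2 and type-1 methods have mainly concerned rule-based systems. Wu \cite{Wu} identified features of interval type-2 controllers that a type-1 controller with the same rule base lacks. Servin, Kosheleva and Kreinovich \cite{SKK} proposed an explanation of why type-2 systems often fit data better. In automata theory, a BFDES is a lattice automaton in the sense of Kupferman and Lustig \cite{KL}. Approximate state reduction within a fixed structure of degrees is studied in \cite{HK,Ciric}. We know of no earlier lower bound on the size of an arbitrary FDES that approximates a defuzzified BFDES.

This paper answers the question with matching upper and lower bounds. All bounds are worst-case bounds over BFDESs with $n$ states and two events, at a fixed tolerance $\eps$. They count states, and do not count the bits needed to write down the degrees. We make the following contributions.

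\begin{enumerate}
\item In Section III, we define the cost of replacing a bi-fuzzy language or a bi-fuzzy ranking supervisor by a type-1 one, and give a pumping principle that applies to every FDES.

\item In Section IV, we classify all $L^1$-continuous defuzzifiers. Outside a countable set of tolerances, the cost for languages is $\Theta(n^k)$ or $2^{\Theta(n)}$, and the cost for supervisors is $\Theta(n^k)$. The exponent $k$ is the number of threshold tests needed to certify an output.

\item In Section V, we treat the two standard defuzzifiers. For Yager's index, the exponent for languages changes exactly at the errors
\[
\frac12,\quad \frac1{2e},\quad \frac1{2(e^2-e)},\quad \frac1{2e^3-4e^2+e},\ \ldots,
\]
and between them it differs from $1/(4\eps)$ by less than $1$. For the centroid, the cost jumps from at most $n$ to $2^{2^{\Theta(n^2)}}$ as the error falls below $1/4$, or as the regret of a supervisor falls below $1/2$.

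\item In Appendix A, we allow an arbitrary function of the type-1 state as output. For Yager's index, $\eps\le1/10$ and large $n$, the cost is then $\Theta(n/\eps)$. Thus slicing by $\alpha$-cuts is optimal up to a constant. If the design is randomized and the error is measured in root mean square, the cost is $\Theta(n\eps^{-2/3})$, attained by diagonal slices.
\end{enumerate}

Section II fixes the notation, Section VI gives examples, and Section VII concludes. The propositions are proved in Appendix B.

\section{Preliminaries}

A \emph{normal convex fuzzy degree} is a function $\mu:[0,1]\to[0,1]$ that attains the value $1$ and whose level sets are intervals. As in \cite{DQ}, join and meet are given by the extension principle:
\begin{align*}
(\mu\sqcup\nu)(w)&=\sup_{u\vee v=w}\mu(u)\wedge\nu(v),\\
(\mu\sqcap\nu)(w)&=\sup_{u\wedge v=w}\mu(u)\wedge\nu(v).
\end{align*}
We represent degrees by monotone functions, an idea due to Harding, Walker and Walker \cite{HWW}.

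\begin{definition}
For $0\le\alpha<1$, let $l_\alpha$ and $r_\alpha$ be the infimum and supremum of $\{u:\mu(u)>\alpha\}$. Consider the nonincreasing function equal to $r_{2a}$ for $0<a<1/2$ and to $l_{2-2a}$ for $1/2<a\le1$. Its left limit at each $a\in(0,1]$ defines the \emph{profile} of $\mu$.
\end{definition}

Let $\LL$ be the set of left-continuous nonincreasing functions from $(0,1]$ to $[0,1]$. It carries the pointwise order $\sqsubseteq$, the pointwise maximum $\sqcup$ and minimum $\sqcap$, and the metric $d(f,g)=\int_0^1|f-g|$.

\begin{definition}
For $a\in(0,1]$ and $b\in[0,1]$, the \emph{corner} $c_{a,b}\in\LL$ equals $b$ on $(0,a]$ and $0$ elsewhere. A \emph{$k$-staircase} is a join of at most $k$ corners, the empty join being $0$. For a given integer $m\ge1$, a \emph{grid corner} has $ma,mb\in\ZZ$, and a \emph{grid staircase} is a join of grid corners. The \emph{rounding} $f^{(m)}$ is the join of all grid corners below $f$.
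\end{definition}

A corner is a threshold test, because
\begin{equation}\label{eq:corner}
c_{a,b}\sqsubseteq f\iff f(a)\ge b.
\end{equation}
In particular, a nonzero corner below a finite join lies below one of its terms.

\begin{proposition}\label{p:profile}
\begin{enumerate}
\item Taking profiles maps the normal convex degrees onto $\LL$ and preserves $\sqcup$ and $\sqcap$.
\item The space $(\LL,d)$ is compact.
\item The rounding $f^{(m)}$ is an $m$-staircase with $d(f,f^{(m)})\le2/m$. The rounding of a $k$-staircase is a $k$-staircase.
\end{enumerate}
\end{proposition}

From now on we work with profiles. A \emph{defuzzifier} is any map $D:\LL\to[0,1]$. It is \emph{monotone} if it preserves order, and \emph{continuous} if it is continuous for $d$. For continuous $D$, compactness gives
\[
\eta_m:=\sup\{|D(f)-D(g)|:d(f,g)\le2/m\}\longrightarrow0.
\]

The two main examples are \emph{Yager's index} \cite{Yager} and the \emph{centroid}:
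\begin{align*}
Y(f)&=\int_0^1\frac{l_\alpha+r_\alpha}{2}\,d\alpha=\int_0^1f(a)\,da,\\
C(f)&=\frac{\int u\,\mu(u)\,du}{\int\mu(u)\,du}
=\frac{\int_0^1\frac{l_\alpha+r_\alpha}{2}(r_\alpha-l_\alpha)\,d\alpha}{\int_0^1(r_\alpha-l_\alpha)\,d\alpha}.
\end{align*}
Here $\mu$ has profile $f$, so $l_\alpha=f(1-\alpha/2)$ and $r_\alpha=f(\alpha/2)$ for almost all $\alpha$. If the denominator vanishes, then $f$ is constant and $C(f)$ is that constant. The index $Y$ is monotone and continuous. The centroid is neither.

A BFDES $\hat G$ with $n$ states consists of an initial vector $\hat x_0$, an $n\times n$ matrix for each event, and a final vector $\hat y$, all with entries in $\LL$. Its marked language is
\[
\hat L(\sigma_1\cdots\sigma_t)=\hat x_0\odot\hat\sigma_1\odot\cdots\odot\hat\sigma_t\odot\hat y^{T},
\]
where $\odot$ is the meet-join product. Equivalently, $\hat L(s)$ is the join, over the paths labelled $s$, of the meet of the initial, transition and final degrees on the path. An FDES $G$ and its language $L$ are defined in the same way over $([0,1],\max,\min)$. A \emph{crisp automaton} has entries $0$ and $1$ and may be nondeterministic. Languages are compared on nonempty strings.

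\section{Type-1 Substitutes for Bi-Fuzzy Systems}

A substitute may depend on the BFDES in any way. It need not share its states or arise by defuzzifying its entries. In the next three definitions, the BFDESs have at most $n$ states and two events.

\begin{definition}
The \emph{language cost} $A_D(n,\eps)$ is the least $N$ such that for every BFDES there is an FDES with at most $N$ states satisfying
\[
|L(s)-D(\hat L(s))|\le\eps\quad\text{for all }s.
\]
\end{definition}

The second notion abstracts the decision rule of the traffic supervisor in \cite[Sec.~V]{DQ}.

\begin{definition}
A \emph{ranking supervisor} is a system with two final vectors, and hence two languages. A bi-fuzzy one assigns the score $D(\hat L^j(s))$ to decision $j\in\{1,2\}$ after $s$. A type-1 one takes decision $1$ if $L^1(s)\ge L^2(s)$, and decision $2$ otherwise. Its \emph{regret} at $s$ is the larger bi-fuzzy score minus the score of the decision it takes.

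The \emph{supervisor cost} $R_D(n,\eps)$ is the least $N$ such that every bi-fuzzy ranking supervisor has a type-1 substitute with at most $N$ states and regret at most $\eps$ at every string.
\end{definition}

\begin{definition}
The \emph{decoder cost} $E_D(n,\eps)$ is defined like $A_D(n,\eps)$, with $L(s)$ replaced by an arbitrary real function of the state vector of the FDES after $s$.
\end{definition}

Approximating the two scores separately shows that
\begin{equation}\label{eq:RA}
R_D(n,2\eps)\le2A_D(n,\eps).
\end{equation}

The following proposition passes between BFDESs and crisp automata in both directions.

\begin{proposition}\label{p:cuts}
\begin{enumerate}
\item If $\pi:\LL\to[0,1]$ preserves joins and meets, then applying $\pi$ to the entries of a BFDES gives an FDES with language $\pi\circ\hat L$.
\item For an $n$-state BFDES and a $k$-staircase $S$, the set $\{s:S\sqsubseteq\hat L(s)\}$ is accepted by a crisp automaton with at most $n^k$ states.
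\item Let $B_1,\ldots,B_M$ be crisp automata on the same $n$ states. Let $b,c_1,\ldots,c_M\in\LL$ satisfy $c_i\sqcap c_j\sqsubseteq b$ for $i\ne j$, and put
\[
\Phi(I)=b\sqcup\bigsqcup_{i\in I}c_i.
\]
Then some $n$-state BFDES has $\hat L(s)=\Phi(\{i:B_i\text{ accepts }s\})$.
\end{enumerate}
The same constructions apply with two final vectors.
\end{proposition}

The automaton in 2) for a single corner is called a \emph{cut} of the BFDES.

Our lower bounds rest on a pumping principle. It extends to abelian groups the cycle arguments used for unary automata \cite{Chrobak}. Let $\Gamma$ be a nontrivial finite abelian group, and let $\chi$ be a homomorphism from the strings onto $\Gamma$. A string is \emph{full} if its prefixes take every value in $\Gamma$. For a given $N$, it is \emph{long} if it is a concatenation of $N$ full strings. A string with a full factor is full, so every element of $\Gamma$ is the value of a long string.

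\begin{proposition}\label{p:pump}
\begin{enumerate}
\item Let $G$ be an FDES with $N$ states and let $s$ be long. There is a subgroup $H$ of index at most $N$ such that every element of $\chi(s)+H$ is the value of a long string $s'$ with $L(s')\ge L(s)$.
\item Consider a type-1 ranking supervisor with $N$ states and a nonempty set $Z\subseteq\Gamma$. There are $z\in Z$, a subgroup $H$ of index at most $N$, and a decision $j$ such that every element of $Z\cap(z+H)$ is the value of a string after which the supervisor takes $j$.
\end{enumerate}
\end{proposition}

We may also apply Proposition \ref{p:pump} with fixed strings, called \emph{blocks}, in place of events. A block acts by the product of its matrices, so the number of states is unchanged.

\section{Cost Theorems for Continuous Defuzzifiers}

In this section the implied constants may depend on $D$, $\eps$ and $k$. We turn the size of a certificate into the exponent of a state bound. This is in the spirit of lifting theorems in communication complexity \cite{GLMWZ}, although we use none of them.

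The polynomial lower bounds share one construction. Fix a list $e_1,\ldots,e_M\in\LL$. For large $n$, the prime number theorem provides distinct primes $p_1,\ldots,p_M$ in $[n/(2M),n/M]$. The \emph{counter system} of the list has one event $\sigma$ and disjoint crisp cycles of lengths $p_i$. Cycle $i$ has one initial state. That state has final degree $e_i$, and the other states have final degree $0$. The system has at most $n$ states, and
\[
\hat L(\sigma^t)=\bigsqcup\{e_i:p_i\text{ divides }t\}.
\]
Take $\Gamma=\prod_i\ZZ_{p_i}$ and $\chi(\sigma^t)=(t\bmod p_i)_i$. Call a coordinate \emph{on} when it is zero. Every subgroup of $\Gamma$ is a product of some of the factors. Hence:
\begin{quote}
$(*)$ A coset of index less than $(n/(2M))^{k+1}$ fixes at most $k$ coordinates and leaves all others free.
\end{quote}

\subsection{The Cost of Reproducing a Language}

Put $\underline D(f)=\inf\{D(g):g\sqsupseteq f\}$. This is the output guaranteed by knowing that a degree lies above $f$. Define
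\begin{align*}
\delta_k(D)&=\sup_{f\in\LL}\Big(D(f)-\sup_{S\sqsubseteq f}\underline D(S)\Big),\\
\delta_\infty(D)&=\sup_{f\sqsubseteq g}\big(D(f)-D(g)\big),
\end{align*}
where $S$ ranges over the $k$-staircases. Note that $\delta_\infty(D)=0$ exactly when $D$ is monotone.

\begin{theorem}\label{t:lang}
Let $D$ be continuous, $\eps>0$ and $k\ge0$.
\begin{enumerate}
\item If $2\eps>\delta_k$, then $A_D(n,\eps)=O(n^k)$.
\item If $2\eps<\delta_k$, then $A_D(n,\eps)=\Omega(n^{k+1})$.
\item The sequence $\delta_k$ is nonincreasing with limit $\delta_\infty$. If $2\eps<\delta_\infty$, then $A_D(n,\eps)=2^{\Theta(n)}$.
\end{enumerate}
Thus, unless $2\eps$ is one of $\delta_0,\delta_1,\ldots,\delta_\infty$, the cost is $\Theta(n^k)$ for the least $k$ with $\delta_k<2\eps$, and is $2^{\Theta(n)}$ if there is no such $k$. The upper bounds hold for any number of events.
\end{theorem}

\begin{IEEEproof}
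If $g\sqsupseteq f^{(m)}$, then $g\sqcup f$ lies above $f$ and within distance $2/m$ of $g$. Therefore
\begin{equation}\label{eq:round}
\underline D(f^{(m)})\ge\underline D(f)-\eta_m.
\end{equation}

1) Choose $m$ with $\eta_m\le2\eps-\delta_k$. For every grid $k$-staircase $S$, take the automaton of Proposition \ref{p:cuts}(2) and give its accepting states the final degree $\min\{1,\underline D(S)+\eps\}$. The disjoint union has $O(n^k)$ states. If $\hat L(s)=f$, its output is $\min\{1,v+\eps\}$, where $v$ is the largest $\underline D(S)$ over the grid $k$-staircases $S\sqsubseteq f$. By \eqref{eq:round},
\[
D(f)-\delta_k-\eta_m\le v\le D(f).
\]
So the error is at most $\eps$.

2) Choose $f$ with $D(f)-\sup_{S\sqsubseteq f}\underline D(S)>2\eps$. Rounding $f$ does not increase the supremum, and fine rounding changes $D(f)$ arbitrarily little. We may therefore assume that $f$ is a join of finitely many corners. For each join $S$ of at most $k$ of these corners, choose $g_S\sqsupseteq S$ with $D(g_S)<D(f)-2\eps$.

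Form the counter system of the list that contains $k+1$ copies of each corner of $f$ and of each $g_S$. Suppose that it has a substitute with $N<(n/(2M))^{k+1}$ states. Take a long string $s$ for which exactly the copies of the corners are on. Then $\hat L(s)=f$, so $L(s)\ge D(f)-\eps$.

By $(*)$, the coset in Proposition \ref{p:pump}(1) fixes at most $k$ coordinates. Let $S$ be the join of the fixed entries that are on. Some copy of $g_S$ is free. Turn it on and turn all other free coordinates off. This gives a string $s'$ with $\hat L(s')=S\sqcup g_S=g_S$ and
\[
L(s')\ge D(f)-\eps>D(g_S)+\eps,
\]
a contradiction.

3) The sequence $\delta_k$ is nonincreasing by definition. If $S\sqsubseteq f\sqsubseteq g$, then $\underline D(S)\le D(g)$, so $\delta_k\ge\delta_\infty$. Taking $S=f^{(m)}$ in \eqref{eq:round} gives $\delta_m\le\delta_\infty+\eta_m$. This proves convergence.

For the upper bound, choose $m$ with $\eta_m\le\eps$. Apply the subset construction to the disjoint union of the cuts at the $m^2$ nonzero grid corners. The resulting deterministic automaton has at most $2^{m^2n}$ states. Its state after $s$ determines $\hat L(s)^{(m)}$, and we use $D(\hat L(s)^{(m)})$ as the final degree.

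For the lower bound, choose $f\sqsubseteq g$ with $D(f)-D(g)>2\eps$, and put $r=\lfloor n/2\rfloor$. Take a crisp automaton with states $(j,x)\in\ZZ_r\times\ZZ_2$. The event $\sigma$ adds $1$ to $j$. The event $\tau$ flips $x$ if $j=0$ and fixes the other states. All states $(j,0)$ are initial and all states $(j,1)$ are final.

For a product of the blocks $\sigma^i\tau\sigma^{r-i}$, $1\le i\le r$, let $\chi\in\ZZ_2^r$ record the parities of their numbers of occurrences. The automaton accepts exactly when $\chi\ne0$. Proposition \ref{p:cuts}(3), with $M=1$, $b=f$ and $c_1=g$, gives a BFDES with value $f$ when $\chi=0$ and $g$ otherwise.

Suppose that a substitute has fewer than $2^r$ states. Apply Proposition \ref{p:pump}(1) to a long string with $\chi=0$. The subgroup is nontrivial, so some $s'$ has $\hat L(s')=g$ and $L(s')\ge D(f)-\eps>D(g)+\eps$. This is a contradiction.
\end{IEEEproof}

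\subsection{The Cost of Reproducing Decisions}

A type-1 supervisor compares two outputs, so it can use the failure of a test as well as its success. Its cost is governed by a different sequence.

For a pair $x=(f,g)$, write $\Delta(x)=D(f)-D(g)$. Pairs are ordered, joined and rounded componentwise. A \emph{$k$-test} is a pair of staircases with at most $k$ corners in total.

\begin{definition}
A finite nonempty set $\mathcal F$ of pairs of staircases is \emph{$(k,\eps)$-ambiguous} if every $k$-test that lies below some member of $\mathcal F$ lies below a member with $\Delta>\eps$ and also below a member with $\Delta<-\eps$. Let $\rho_k(D)$ be the supremum of the $\eps\ge0$ for which such a set exists, or $0$ if there is none.
\end{definition}

\begin{theorem}\label{t:rank}
Let $D$ be continuous, $\eps>0$ and $k\ge0$.
\begin{enumerate}
\item If $\eps>\rho_k$, then $R_D(n,\eps)=O(n^k)$.
\item If $\eps<\rho_k$, then $R_D(n,\eps)=\Omega(n^{k+1})$.
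\item The sequence $\rho_k$ is nonincreasing with limit $0$. If $D$ is monotone, then $\rho_k=\delta_k$.
\end{enumerate}
Thus, unless $\eps$ is one of the $\rho_k$, the cost is $\Theta(n^k)$ for the least $k$ with $\rho_k<\eps$.
\end{theorem}

\begin{IEEEproof}
1) We build a decision list in the greedy manner of Rivest \cite{Rivest}. Choose $m$ with $\eps'=\eps-2\eta_m>\rho_k$, and start with the set of all pairs of grid staircases.

At step $i$, the remaining set, if nonempty, is not $(k,\eps')$-ambiguous. Hence some $k$-test $T_i$ lies below a remaining pair and has one of two properties. Either all remaining pairs above $T_i$ have $\Delta\ge-\eps'$, in which case we put $j_i=1$, or they all have $\Delta\le\eps'$, in which case we put $j_i=2$. Round both coordinates of each corner of $T_i$ up to the grid. This does not change the grid pairs above $T_i$. Remove those pairs. The process ends after a number of steps independent of $n$.

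For each $i$, a product of at most $k$ cuts accepts the strings $s$ with $T_i\sqsubseteq(\hat L^1(s),\hat L^2(s))$. Give its accepting states degree $1/i$ in final vector $j_i$ and degree $0$ in the other. The disjoint union has $O(n^k)$ states.

If the bi-fuzzy output is $x$, this supervisor takes $j_i$ for the least $i$ with $T_i\sqsubseteq x$, or equivalently $T_i\sqsubseteq x^{(m)}$. That is the step at which $x^{(m)}$ was removed. Since $|\Delta(x)-\Delta(x^{(m)})|\le2\eta_m$, the regret is at most $\eps$.

2) Let $\mathcal F$ be $(k,\eps)$-ambiguous. Write each member as a join of pairs $(c,0)$ and $(0,c)$, where $c$ is a corner. Form the counter system, with two final vectors, of the list containing $k+1$ copies of each of these pairs. Let $Z\subseteq\Gamma$ be the set of points whose output belongs to $\mathcal F$.

Suppose that a substitute has $N<(n/(2M))^{k+1}$ states, and take $z,H,j$ from Proposition \ref{p:pump}(2). By $(*)$, the fixed entries that are on form a $k$-test $T$ below the output at $z$. Every $x\in\mathcal F$ above $T$ is the output at a point of $Z\cap(z+H)$: turn on one free copy of each corner of $x$, and turn the other free coordinates off. Thus the supervisor takes $j$ both at a string with $\Delta>\eps$ and at one with $\Delta<-\eps$. One of the two regrets exceeds $\eps$.

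3) The sequence is nonincreasing by definition. Let $\mathcal F$ be $(2m,\eps)$-ambiguous, and let $T$ be maximal among the roundings of its members. Then $T$ is a $2m$-test, and every member above $T$ has rounding $T$. The values of $\Delta$ on these members differ by at most $4\eta_m$. Hence $\rho_{2m}\le2\eta_m$, which tends to $0$.

Part 2), Theorem \ref{t:lang}(1) and \eqref{eq:RA} together give $\rho_k\le\delta_k$. Now let $D$ be monotone, so that $\underline D=D$, and let $0\le\eps<\delta_k$. As in Theorem \ref{t:lang}(2), there is a staircase $f$ with $D(f)-D(S)>\eps$ for every join $S$ of at most $k$ of its corners. Let $\mathcal F$ consist of all the pairs $(f,S)$ and $(S,f)$. By \eqref{eq:corner}, a $k$-test below a member lies below a pair $(S,S')$ of such joins. It therefore lies below both $(f,S')$ and $(S,f)$. So $\mathcal F$ is $(k,\eps)$-ambiguous, and $\rho_k\ge\delta_k$.
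\end{IEEEproof}

\section{BFDESs vs.\ FDESs under the Standard Defuzzifiers}

\subsection{Yager's Index}

For $t\ge0$, let $U(t)$ be the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $t$. Put $U(t)=0$ for $t<0$. We use the following classical facts \cite{Feller}. The function $U$ is continuous and strictly increasing on $[0,\infty)$, and there
\begin{equation}\label{eq:renewal}
U(t)=1+\int_{t-1}^tU(v)\,dv.
\end{equation}
Its values at positive integers are
\[
U(k)=\sum_{j=0}^{k-1}\frac{(-1)^j(k-j)^j}{j!}\,e^{k-j},
\]
and $U(0)=1$. Wald's identity gives $2t<U(t)<2t+2$.

\begin{theorem}\label{t:yager}
For every $k\ge0$,
\[
\delta_k(Y)=\rho_k(Y)=1/U(k).
\]
Consequently, if $k\ge1$ and $U(k-1)<1/(2\eps)<U(k)$, then
\[
A_Y(n,\eps)=\Theta(n^k),\qquad R_Y(n,2\eps)=\Theta(n^k),
\]
and $|k-1/(4\eps)|<1$.
\end{theorem}

\begin{IEEEproof}
By Theorems \ref{t:lang} and \ref{t:rank}, it suffices to compute $\delta_k(Y)$. This is the worst-case area lost when $f$ is replaced by the best $k$-staircase below it. The case $k=0$ is immediate. Let $k\ge1$, and put $x(t)=U(t)/U(k)$. For a finite set $P\subseteq[0,k]$, let
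\[
S_P(f)=\bigsqcup_{t\in P}c_{x(t),f(x(t))}.
\]

\emph{Upper bound.} Take $P_v=\{v,v+1,\ldots,v+k-1\}$ with $v$ uniform on $(0,1)$. At height $b\in(0,1]$, the region under $f$ has a slice $(0,a_b]$. The slice of $S_{P_v}(f)$ ends at the largest $x(t)\le a_b$ with $t\in P_v$, and is empty if there is no such $t$.

If $a_b<1/U(k)$, less than $1/U(k)$ is lost. Otherwise $a_b=x(t_b)$ for some $t_b\in[0,k]$. The largest point of $v+\ZZ$ not exceeding $t_b$ is uniform on $(t_b-1,t_b]$, and it belongs to $P_v$ exactly when it is positive. By \eqref{eq:renewal}, the expected length retained is
\[
\frac1{U(k)}\int_{t_b-1}^{t_b}U=a_b-\frac1{U(k)}.
\]
Integration over $b$ shows that the expected loss is at most $1/U(k)$. Equality holds if $a_b\ge1/U(k)$ for all $b$.

\emph{Lower bound.} Define $f^*$ by $f^*(a)=1$ for $a\le x(0)$ and
\[
f^*(x(t))=x(k-t),\qquad0\le t\le k.
\]
This profile satisfies the condition for equality. Every $k$-staircase below it lies below some $S_P(f^*)$ with $|P|\le k$. It remains to show that each $P_v$ is optimal for $f^*$.

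Send $(a,b)\in(0,1]^2$ to $(p,q)$, where $p$ and $q$ are the least nonnegative numbers with $x(p)\ge a$ and $x(q)\ge b$. Area becomes the measure
\[
\nu=(dU\otimes dU)/U(k)^2
\]
on $[0,k]^2$, where $dU$ has a unit atom at $0$. The point lies under $f^*$ exactly when $p+q\le k$. It lies under the corner with parameter $t$ exactly when $p\le t\le k-q$.

Consider the band $B=\{k-1<p+q\le k\}$. The part of it covered by one corner has measure
\[
\lambda(t)=\nu\{(p,q)\in B:p\le t,\ q\le k-t\}.
\]
Since $dU$ has a bounded density on $(0,k]$, the function $\lambda$ is Lipschitz on $[0,k]$. For non-integer $t$,
\begin{align*}
U(k)^2\lambda'(t)={}&U'(t)\big[U(k-t)-U(k-t-1)\big]\\
&-U'(k-t)\big[U(t)-U(t-1)\big].
\end{align*}
By \eqref{eq:renewal}, the two brackets are $U'(k-t)$ and $U'(t)$. So $\lambda$ is constant. Hence every $P$ with $|P|\le k$ loses at least $\nu(B)-k\lambda$.

For $P_v$ this bound is attained. At a point of $B$, the interval $[p,k-q]$ has length less than $1$, so at most one corner covers the point. At any other point under $f^*$, the interval has length at least $1$, so some corner covers it. Thus every $P_v$ is optimal. Averaging over $v$ shows that the optimal loss is $1/U(k)$.
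\end{IEEEproof}

For $k=1$ this extremal problem is that of pricing with minimax regret, where the constant $1/e$ is known \cite{BS}. Jin and Li \cite{JL} obtain bounds of a similar form for a revenue ratio with finitely many prices.

\subsection{The Centroid}

Let $\langle w,h\rangle$ denote the degree whose membership function is $1$ at $0$, equals $h$ on $(0,w]$, and vanishes beyond $w$. Its profile is $c_{h/2,w}$. For degrees with nonincreasing membership functions, such as these, join and meet are the pointwise maximum and minimum of the membership functions.

\begin{theorem}\label{t:centroid}
If $\eps\ge1/4$, then $A_C(n,\eps)$, $R_C(n,2\eps)$ and $E_C(n,\eps)$ are at most $n$. For each fixed $0\le\eps<1/4$,
\begin{gather*}
A_C(n,\eps)=2^{2^{\Theta(n^2)}},\qquad R_C(n,2\eps)=2^{2^{\Theta(n^2)}},\\
E_C(n,\eps)=2^{\Theta(n^2)}.
\end{gather*}
\end{theorem}

\begin{IEEEproof}
\emph{Upper bounds.} Every interval $[l_\alpha,r_\alpha]$ contains $c=f(1/2)$, so its midpoint lies in $[c/2,(1+c)/2]$. The centroid is an average of these midpoints. It is therefore within $1/4$ of
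\[
\pi(f)=\tfrac12f(\tfrac12)+\tfrac14.
\]
The map $\pi$ preserves joins and meets, and Proposition \ref{p:cuts}(1) gives the first assertion.

There are $2^{2n^2+2n}$ crisp automata on $n$ given states and two events, so a BFDES has at most that many distinct cuts. By \eqref{eq:corner}, the state of their disjoint union determines $\hat L(s)$. Hence $E_C(n,0)\le n2^{2n^2+2n}$. The subset construction and \eqref{eq:RA} give the other two upper bounds.

\emph{Step 1: many independent bits on few states.} Put $r=\lfloor n/20\rfloor$ and $M=2^{r^2}$. For each zero-one matrix $X$ indexed by $\ZZ_r\times\ZZ_r$, define a crisp automaton $B_X$. Its states are $(x,e,v)\in\ZZ_2\times\{0,1\}\times\ZZ_r$. The initial state is $(0,1,0)$, and the states with $x=1$ are final. There are five letters:
\begin{itemize}
\item $\mathsf{next}$ adds $1$ to $v$;
\item $\mathsf{keep}$ fixes the states with $v=0$ and has no other transitions;
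\item $\mathsf{test}_y$, for $y=0,1$, leads from $(x,e,v)$ to $(x,e\wedge[X_{vv'}=y],v')$ for every $v'$;
\item $\mathsf{end}$ leads from $(x,e,v)$ to $(x+e,1,v)$.
\end{itemize}
The string $\mathsf{next}^i\,\mathsf{test}_y\,\mathsf{next}^{r-j}\,\mathsf{keep}$ leads from $(x,e,0)$ to the single state $(x,e\wedge[X_{ij}=y],0)$. For a matrix $X'$, let the block $w_{X'}$ be the concatenation of these strings over all $i,j$ with $y=X'_{ij}$, followed by $\mathsf{end}$. It leads from $(x,1,0)$ to the single state $(x+[X=X'],1,0)$.

Encode the five letters by $\sigma^\ell\tau$, $0\le\ell\le4$, and add a counter for $\ell$ to the state. Now there are two events and $20r\le n$ states. Number the matrices from $1$ to $M$. For a product of blocks, let $\chi\in\ZZ_2^M$ record their parities. Then $B_i$ accepts exactly when $\chi_i=1$.

\emph{Step 2: the degrees.} Fix $0<\beta<1/4$ so small that
\begin{equation}\label{eq:beta}
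\frac1{2+4\sqrt\beta}-\big(4\sqrt\beta+\beta\big)>2\eps.
\end{equation}
Put $W=M\beta^M$, $h=\sqrt\beta\,W$, and
\[
c_i=\langle\beta^i,\beta^{M-i}\rangle,\qquad
b=\langle1,h\rangle\sqcup\bigsqcup_{1\le i<M}\langle\beta^{i+1},\beta^{M-i}\rangle.
\]
For $i<j$ we have $c_i\sqcap c_j=\langle\beta^j,\beta^{M-i}\rangle\sqsubseteq b$. Proposition \ref{p:cuts}(3) gives a BFDES whose value on a product of blocks is $\Phi(I)$, where $I=\{i:\chi_i=1\}$.

The membership function of $\Phi(I)$ is at least $h$ everywhere and equals $h$ on $(\beta,1]$. If its integral is $m_I$, then
\[
\frac h{2m_I}\le C(\Phi(I))\le\frac h{2m_I}+\beta.
\]
If $|I|\le\beta M$, summing the areas of the terms gives $m_I\le h+2\beta W$. If $|J|\ge M/4$, integration over the disjoint intervals $(\beta^{i+1},\beta^i]$, $i\in J$, gives $m_J\ge|J|(1-\beta)\beta^M\ge W/8$. By \eqref{eq:beta},
\begin{equation}\label{eq:gap}
C(\Phi(I))-C(\Phi(J))>2\eps
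\end{equation}
whenever $|I|\le\beta M$ and $|J|\ge M/4$.

\emph{Step 3: the lower bounds.} A subgroup of $\ZZ_2^M$ of index less than $2^{\beta M}$ has codimension $q<\beta M$. On each of its cosets, some $M-q$ coordinates can be prescribed freely. So every coset contains a vector with fewer than $\beta M$ ones and a vector with fewer than $\beta M$ zeros.

Suppose that a language substitute has fewer than $2^{\beta M}$ states. Apply Proposition \ref{p:pump}(1) to a long string with $\chi=0$. We obtain a string with value $\Phi(J)$, $|J|\ge M/4$, on which the output is at least $C(\Phi(\emptyset))-\eps$. By \eqref{eq:gap}, the error there exceeds $\eps$.

For supervisors, use the states with $x=0$ as a second final set. The two bi-fuzzy outputs are $\Phi(I)$ and $\Phi(I^c)$. By \eqref{eq:gap}, every coset as above contains a point with $\Delta>2\eps$ and a point with $\Delta<-2\eps$. Proposition \ref{p:pump}(2) with $Z=\Gamma$ gives $R_C(n,2\eps)\ge2^{\beta M}$.

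Finally, an FDES with $N$ states and two events reaches at most $(2N^2+N)^N$ state vectors, since each coordinate is one of its initial or transition degrees. Choose a nonempty product of blocks $s_z$ of each value $z$. If $s_z$ and $s_{z'}$ reach the same vector, so do $s_zs_z$ and $s_{z'}s_z$. Their values are $0$ and $z+z'$. If a decoder has error at most $\eps$, then \eqref{eq:gap} forces $z+z'$ to have fewer than $M/4$ ones. There are at most $2^{0.82M}$ such vectors, by the entropy bound for a Hamming ball. Hence
\[
(2N^2+N)^N\ge2^{0.18M},
\]
and $N=2^{\Omega(n^2)}$.
\end{IEEEproof}

\begin{remark}
The lower bounds on the language cost also apply to closed-loop behaviors in the sense of \cite[Sec.~IV]{DQ}. Add one state, and one event that leads into it with the former final degrees. Marked degrees then become generated degrees. Conversely, an FDES that approximates the generated language yields one of the same size for the marked language. Now take a plant that permits every string with degree $1$, with all events fully controllable. The closed-loop language is the language generated by the supervisor automaton, so the bounds apply to that automaton.
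\end{remark}

\begin{remark}\label{r:tnorm}
The lower bounds on the language cost remain valid if the substitute uses any t-norm in place of the minimum. In particular, they hold for the max-product FDESs of \cite{LY}. Appendix B gives the argument.
\end{remark}

\section{Illustrative Examples}

\begin{example}
The simulation in \cite{DQ} uses intervals as degrees. On intervals, both $Y$ and $C$ give the midpoint. Take a counter system with two cycles of distinct prime lengths $p$ and $q$, and final degrees $[0,1]$ and $[\frac12,\frac12]$. The midpoint of $\hat L(\sigma^t)$ is $3/4$ if $pq$ divides $t$, and is at most $1/2$ otherwise. By Proposition \ref{p:pump}(1), an FDES with error below $1/8$ needs $pq$ states, against $p+q$ for the BFDES.

Conversely, the profile of an interval is a $2$-staircase. For interval-valued BFDESs, the construction in Theorem \ref{t:lang}(1) therefore achieves any fixed positive error with $O(n^2)$ states. So for $0<\eps<1/8$, the advantage of interval degrees is exactly quadratic.
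\end{example}

\begin{example}
General degrees give a larger advantage. Since $U(4)<10<U(5)$, reproducing Yager's index within $0.05$ costs $\Theta(n^5)$ states. Since $U(9)<20<U(10)$, a supervisor with regret $0.05$ costs $\Theta(n^{10})$ states. Type-1 supervisors with $o(n^2)$ states cannot guarantee any fixed regret below $1/e$.
\end{example}

\begin{example}
The two treatment regimens in \cite[Example~1]{DQ} both have Yager's index $0.675$, while their centroids are $0.680$ and about $0.683$. So the centroid separates them and Yager's index does not.

The centroid is already expensive on simple degrees. Let $f=\langle1,0.1\rangle$ and $g=f\sqcup\langle0.2,1\rangle$. Then $f\sqsubseteq g$, $C(f)=1/2$ and $C(g)=17/70<1/4$. The lower bound in Theorem \ref{t:lang}(3) does not use continuity. It gives an $n$-state BFDES with only these two entries for which error $1/8$ requires $2^{\lfloor n/2\rfloor}$ type-1 states.
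\end{example}

\section{Conclusions}

Deng and Qiu argued that postponing defuzzification can make a BFDES better than an FDES. We have proved a worst-case form of this thesis against all FDESs, and found that the size of the advantage depends on the defuzzifier. At small fixed errors it is quadratic for midpoints of intervals, polynomial of degree about $1/(4\eps)$ for Yager's index, and doubly exponential for the centroid. Theorems \ref{t:lang} and \ref{t:rank} give the answer for every continuous defuzzifier, apart from countably many critical tolerances.

We have not determined the cost at those tolerances. The doubly exponential bound uses degrees with exponentially many steps, so it compares numbers of states rather than description lengths. The bounds also do not predict the gain on a particular plant, such as the intersection simulated in \cite{DQ}.

\appendices
\section{Substitutes with a Decoder}

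The $\alpha$-plane method \cite{MLZ} processes several slices of a type-2 object separately and combines the results at the end. In our terms it is an FDES with a decoder. Theorem \ref{t:centroid} shows that every such method needs $2^{\Omega(n^2)}$ states for the centroid when $\eps<1/4$. Here we treat Yager's index.

Define $E^*_Y(n,\eps)$ like $E_Y(n,\eps)$, but let the FDES and its decoder be drawn at random before the run. The mean square error at each fixed string must be at most $\eps^2$. The randomized construction below uses stratified sampling \cite{Haber}. Novak \cite{Novak} obtained the same rate for integrating monotone functions by adaptive sampling. Our slices must be chosen before the string is known.

\begin{theorem}\label{t:decoder}
For $0<\eps\le1/10$ and all $n\ge n_0(\eps)$,
\[
E_Y(n,\eps)=\Theta(n/\eps),\qquad E^*_Y(n,\eps)=\Theta(n\eps^{-2/3}),
\]
with absolute implied constants.
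\end{theorem}

We need a fact about periods of max-min matrices. Such periods are studied in \cite{Gavalec}. Our proof uses the idea of a standard basis \cite{KR}.

\begin{proposition}\label{p:period}
The powers of an $N\times N$ max-min matrix are eventually periodic, and the distinct primes dividing the least period have sum at most $N$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem \ref{t:decoder}]
\emph{Upper bounds.} Apply Proposition \ref{p:cuts}(1) to the $k$ maps $f\mapsto f((i-\frac12)/k)$, and take the disjoint union of the resulting FDESs. The decoder averages their outputs. Since $f$ is monotone, the error is at most $1/(2k)$. Hence $E_Y(n,\eps)\le n\lceil1/(2\eps)\rceil$.

For the randomized bound, define the diagonal slice at $v\in[-1,1]$ by
\[
\pi_v(f)=\text{length of }\{a\in(0,1]:0<a+v\le f(a)\}.
\]
The set $\{a\in(0,1]:a+v\le f(a)\}$ is an initial segment. These segments are nested as $f$ varies, so $\pi_v$ preserves joins and meets. For fixed $f$, the length $\ell(v)$ of the segment is nonincreasing and $1$-Lipschitz. The same is true of $\max\{0,-v\}$. Hence their difference $\pi_v(f)$ is $1$-Lipschitz in $v$. By Fubini's theorem, $Y(f)=\int_{-1}^1\pi_v(f)\,dv$.

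Divide $[-1,1]$ into $k$ equal intervals and choose one uniform point $v_i$ in each, independently. The estimate $\frac2k\sum_i\pi_{v_i}(f)$ is unbiased. Each $\pi_{v_i}(f)$ ranges over an interval of length at most $2/k$, so the estimate has variance at most $4/k^3$. By Proposition \ref{p:cuts}(1), it can be decoded from $kn$ states. Take $k=\lceil(2/\eps)^{2/3}\rceil$.

\emph{Lower bounds.} Fix $M$, and for large $n$ take distinct odd primes $p_1,\ldots,p_M\in[n/2,n]$. Let $B_i$ be a cycle of length $p_i$ within the $n$ states that accepts $\sigma^t$ when $t\bmod p_i$ is even. Apply Proposition \ref{p:cuts}(3) with
\[
c_i=c_{i/M,(M+1-i)/M},\qquad b=\bigsqcup_{i=1}^Mc_{i/M,(M-i)/M}.
\]
Each $c_i$ adds its own square of area $M^{-2}$ to $b$. Therefore
\[
Y(\hat L(\sigma^t))=Y(b)+M^{-2}\,\#\{i:t\bmod p_i\text{ is even}\}.
\]

Consider an FDES with $N\le nM/4$ states. By Proposition \ref{p:period}, its state for large $t$ depends only on $t\bmod P$, where at least $M/2$ of the $p_i$ do not divide $P$. On a residue class modulo $P$, the residues modulo those primes are independent and uniformly distributed.

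So on each class the target takes two values that differ by at least $1/(2M)$. Every decoder has error at least $1/(4M)$. Hence $E_Y(n,\eps)>nM/4$ whenever $M<1/(4\eps)$.

Each of the independent indicators has variance at least $2/9$. Thus the long-run average over $t$ of the squared error is at least $1/(9M^3)$, for every such FDES and decoder. By Fatou's lemma, a random choice among them has $\eps^2\ge1/(9M^3)$. Hence $E_Y^*(n,\eps)>nM/4$ whenever $M<(3\eps)^{-2/3}$. In both cases, take the largest admissible $M$.
\end{IEEEproof}

\section{Proofs}

\begin{IEEEproof}[Proof of Proposition \ref{p:profile}]
1) By the extension principle,
\[
\{\mu\sqcup\nu>\alpha\}=\{u\vee v:\mu(u)>\alpha,\ \nu(v)>\alpha\}.
\]
Each endpoint of this set is the maximum of the corresponding endpoints for $\mu$ and $\nu$. The same holds for meets with the minimum. Left limits commute with both operations.

Given $f\in\LL$, put
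\[
\mu(u)=\sup\{\alpha\in(0,1]:f(1-\alpha/2)\le u\le f(\alpha/2)\},
\]
with $\sup\emptyset=0$. The intervals in this formula are nested and contain $f(1/2)$, so $\mu$ is normal and convex. Its profile agrees with $f$ at the continuity points of $f$, and hence everywhere by left continuity.

2) This follows from Helly's selection theorem and dominated convergence.

3) We have $f^{(m)}(a)=\lfloor mf(\lceil ma\rceil/m)\rfloor/m$, which is an $m$-staircase. Rounding the argument loses area at most $1/m$, by monotonicity. Rounding the value loses at most another $1/m$. The formula preserves joins and takes corners to corners.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{p:cuts}]
1) The degree $\hat L(s)$ is a finite nonempty join of finite nonempty meets of entries, and $\pi$ commutes with these.

2) The map that sends $f$ to $1$ if $f(a)\ge b$, and to $0$ otherwise, preserves joins and meets. By 1) and \eqref{eq:corner}, it gives an $n$-state automaton for one corner. Take the product of these automata over the corners of $S$.

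3) The map $\Phi$ takes unions to joins. By distributivity and $c_i\sqcap c_j\sqsubseteq b$, it takes intersections to meets. Give each initial, transition or final entry the degree $\Phi(I)$, where $I$ is the set of automata in which that entry is $1$. Evaluating the language over subsets of $\{1,\ldots,M\}$ gives the set of accepting automata, and $\Phi$ commutes with this evaluation.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{p:pump}]
1) Take a path labelled $s$ of value $\theta=L(s)$. Among the $N+1$ states at the boundaries of the full factors, two coincide. So the path contains a loop at some state $q$ whose label $v$ is full.

Let $H$ be the set of values of $\chi$ on the loops at $q$ whose transitions all have degree at least $\theta$. It is a submonoid of a finite group, and hence a subgroup. Suppose that two prefixes $v'$ and $v''$ of $v$ reach the same state of our loop, and write $v=v''w$. Then $v'w$ and $v''w$ both label such loops, so $\chi(v')-\chi(v'')\in H$. The prefixes of $v$ take all values in $\Gamma$ and reach at most $N$ states. Therefore $H$ has index at most $N$.

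Inserting a loop at $q$ adds any prescribed element of $H$ to $\chi(s)$ and keeps the path value at least $\theta$. The insertion is at a boundary of the full factors, so the new string is long.

2) The languages $L^1$ and $L^2$ take finitely many values. Let $\theta$ be the largest value of either on the long strings $s$ with $\chi(s)\in Z$. Put $j=1$ if $L^1$ attains $\theta$ there, and $j=2$ otherwise. The supervisor takes $j$ at every such string with $L^j(s)\ge\theta$. Apply 1) to $L^j$ and a string attaining $\theta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Remark \ref{r:tnorm}]
The lower bounds on the language cost use Proposition \ref{p:pump}(1) only to preserve an inequality $L\ge\theta$, where $\theta$ is fixed before the string is chosen. Let the substitute have $q$ distinct degrees. Under a t-norm, the value of a path is a nonincreasing function of the vector in $\mathbb N^q$ that counts their occurrences.

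By Dickson's lemma, the set of vectors with value below $\theta$ has finitely many minimal elements. Let $K$ bound their coordinates. On a path of value at least $\theta$, any degrees that occur at least $K$ times can then be repeated at will without the value falling below $\theta$. The other degrees occur at most $qK$ times in total.

Use a concatenation of $N(qK+1)$ full strings. On an optimal path, some $N$ consecutive factors use only the repeatable degrees. Apply the proof of Proposition \ref{p:pump}(1) to these factors, with loops restricted to those degrees.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{p:period}]
Let $Q$ be the matrix, and let $\Lambda$ consist of its entries together with $0$ and $1$. All powers of $Q$ have entries in $\Lambda$, so they are eventually periodic. Let $P$ be the least period and let $Q_0$ be an idempotent power.

The finite set $V=\{x\odot Q_0:x\in\Lambda^N\}$ is closed under joins and under the maps $x\mapsto\lambda\wedge x$ for $\lambda\in\Lambda$. Multiplication by $Q$ commutes with these operations. It is a permutation of $V$ of order $P$, because $V$ contains the rows of $Q_0$.

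Every join-irreducible element of $V$ has the form $\lambda\wedge y$ for a row $y$ of $Q_0$. Call it \emph{leading} if it is not of the form $\lambda\wedge x$ for a different join-irreducible $x$. Each row gives at most one leading element, since $\lambda\wedge y=\lambda\wedge(\lambda'\wedge y)$ for $\lambda\le\lambda'$. By finiteness, every join-irreducible element has the form $\lambda\wedge x$ with $x$ leading. So the leading elements generate $V$.

Multiplication by $Q$ permutes the leading elements and is determined by this permutation. Thus $P$ is the order of a permutation of at most $N$ points. Every prime dividing $P$ divides a cycle length, and each cycle length is at least the sum of its distinct prime divisors.
\end{IEEEproof}

\end{document}
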